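\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Mc}{M_{\mathrm c}}
\newcommand{\My}{M_{\mathrm y}}
\newcommand{\initial}{\mathbf x_0}
\newcommand{\one}{\mathbf 1}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}

\title{Prescribed Young measure relaxation gaps for controllable systems\\ on countably many concentric balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
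\maketitle

\begin{abstract}
We study how the Young measure relaxation gap of a smooth optimal control problem depends on the radius of the ball to which the state is constrained. Given distinct radii $r_n$ in an interval $(a,b)$, $0<a<b<\infty$, and numbers $\kappa_n\geq0$ that decay faster than every power of $n$, we construct, in each dimension $d\geq5$, a single smooth problem with a bracket-generating rank two system whose gap is exactly $\kappa_n$ at radius $r_n$ and vanishes at every other radius larger than $a$. In particular, the radii with a gap can be dense in an interval. For $d\geq5$, this strengthens a theorem of Augier, Korda and Rios-Zertuche, which concerns one ball. Neither countability nor rapid decay can be dropped. For a compact control set and an open target, only countably many radii can have a gap. For almost every sequence of radii, a non-increasing sequence of gaps of a smooth free-endpoint problem with controls in a cube must decay faster than every power.
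\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Main question}

Consider an optimal control problem whose state must remain in the closed Euclidean ball $\overline B(0,r)$. Keeping all the other data fixed, we ask:
\begin{equation}\label{eq:question}
\text{For which radii $r$, and by how much, can $\Mc(r)$ exceed $\My(r)$?}
\end{equation}
The two quantities are the classical and the relaxed optimal costs, which we now define.

The data are a set of controls $U\subseteq\R^m$, a controlled vector field $f\colon\R^d\times\R^m\to\R^d$, a running cost $L\colon\R^d\times\R^m\to\R$, a terminal cost $g\colon\R^d\to\R$, an initial point $\initial$, a target $X\subseteq\R^d$ and a time $T>0$. We call the problem \emph{smooth} if $f$, $L$ and $g$ are $C^\infty$. A \emph{relaxed trajectory} consists of a Young measure, that is, a measurable family $(\nu_t)$ of Borel probability measures on $U$, and an absolutely continuous curve $\gamma$ such that
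\[
\gamma(0)=\initial,\qquad \gamma'(t)=\int_Uf(\gamma(t),u)\,d\nu_t(u)\quad\text{for a.e. }t,
\]
the integral being absolutely convergent. The trajectory is \emph{ordinary} if every $\nu_t$ is the Dirac mass at a point $u(t)$. Its cost is
\begin{equation}\label{eq:cost}
\int_0^T\int_UL(\gamma(t),u)\,d\nu_t(u)\,dt+g(\gamma(T)).
\end{equation}
For $0<r\leq\infty$, let $\My(r)$ be the infimum of \eqref{eq:cost} over the relaxed trajectories with $\gamma(T)\in X$ and $\|\gamma(t)\|\leq r$ for all $t\in[0,T]$. Let $\Mc(r)$ be the infimum over the ordinary trajectories with the same properties. The case $r=\infty$ is the unconstrained problem. The \emph{relaxation gap} is
\[
G(r)=\Mc(r)-\My(r)\in[0,\infty],
\]
with the convention that $G(r)=0$ if no relaxed trajectory is feasible.

Gaps are known to be absent under convexity assumptions \cite{V93}, and, for open targets, under an inward pointing condition \cite{FR,AKR2}. Inward pointing conditions that involve Lie brackets are studied in \cite{CKR}. The relation between gaps and abnormal extremals is developed in \cite{PV,FM,MPR}.

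The closest earlier work is that of Augier, Korda and Rios-Zertuche \cite{AKR}. Their main theorem states that, for $d\geq4$, there is a smooth Lagrange problem with $G(1)>0$ and $G(\infty)=0$ whose dynamics
\begin{equation}\label{eq:sr}
f(\xi,u)=u_1f_1(\xi)+u_2f_2(\xi)
\end{equation}
are given, up to a diffeomorphism, by the Goursat pair
\begin{equation}\label{eq:goursat}
f_1=\partial_{x_1},\qquad f_2=\partial_{x_2}+\sum_{j=1}^{d-2}\frac{x_1^j}{j!}\,\partial_{x_{j+2}}.
\end{equation}
There the boundary is fitted to one particular trajectory. The theorem says nothing about other radii, and it does not give the size of the gap. In \cite{AKR2} the same authors ask about the genericity and the stability of gaps. Question \eqref{eq:question} is a form of this problem for the simplest perturbation of the constraint.

\paragraph{Occupation measure relaxation.}
The linear relaxation by occupation measures has the same value as the Young measure relaxation \cite[Lem.~1]{AKR2}. The gaps constructed below are therefore also gaps for that relaxation.

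\subsection{Main contributions}

We call a sequence $\kappa_n\geq0$ \emph{rapidly decreasing} if $n^N\kappa_n\to0$ for every $N$. It need not be monotone.

\subsubsection{Prescribed gaps in Lagrange and Bolza problems}

\begin{theorem}[Gaps may be prescribed on any sequence of balls]\label{thm:main}
Let $d\geq5$ and $0<a<b<\infty$. Let $r_1,r_2,\dots$ be distinct points of $(a,b)$, and let $(\kappa_n)$ be rapidly decreasing. Then there are
\begin{itemize}
\item smooth vector fields $f_1,f_2$ on $\R^d$, everywhere linearly independent and bracket generating,
\item smooth functions $L\geq0$ on $\R^d\times\R^2$ and $g\geq0$ on $\R^d$,
\item nonempty open sets $V_-,V_+\subset B(0,a)$, with $g=0$ on $V_+$, and a time $T_0>0$,
\end{itemize}
with the following property. For the dynamics \eqref{eq:sr}, every $\initial\in V_-$, every $T\geq T_0$, every $U$ with $[-1,1]^2\subseteq U\subseteq\R^2$, and every target $X$ that meets $V_+$,
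\begin{equation}\label{eq:values}
\My(r)=\sum_{n:\,r_n>r}\kappa_n\qquad\text{and}\qquad \Mc(r)=\sum_{n:\,r_n\geq r}\kappa_n\qquad\text{for all }r\in(a,\infty].
\end{equation}
Thus $G(r_n)=\kappa_n$, and $G(r)=0$ for all other $r\in(a,\infty]$. In addition, any one of the following can be arranged:
\begin{enumerate}[label=(\roman*)]
\item\label{it:span} if $d\geq7$, the fields $f_1,f_2,\ad_{f_1}f_2,\dots,\ad_{f_1}^{d-2}f_2$ form a basis at every point;
\item\label{it:equi} if $d\geq13$, the sub-Riemannian structure is equiregular;
\item\label{it:goursat} if only finitely many $\kappa_n$ are nonzero, $(f_1,f_2)$ is the image of \eqref{eq:goursat} under a diffeomorphism of $\R^d$.
\end{enumerate}
\end{theorem}

The theorem is proved in Section \ref{sec:proofmain}, except for option \ref{it:goursat}, which is treated in Section \ref{sec:goursat}.

If $X\subseteq V_+$, the terminal cost plays no role and we have a Lagrange problem. If $X=\R^d$, we have a Bolza problem with free endpoint. For $d\geq5$, the corresponding two theorems of \cite{AKR} are the case of \ref{it:goursat} in which $r_1=1$ and only $\kappa_1$ is nonzero.

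At the other extreme, let $(r_n)$ enumerate the rational points of $(a,b)$ and let $\kappa_n=2^{-n}$. We obtain one smooth controllable problem that has a gap at every rational radius of $(a,b)$ and at no irrational one. On that interval, both the presence and the absence of a gap can be destroyed by an arbitrarily small change of the radius.

\begin{remark}
We make no claim for $d=4$, and our proofs use no result of \cite{AKR}. We were unable to verify the ball-box estimate used there. In the notation of that paper, the coordinates $\tilde\gamma=\varphi^{-1}\circ\gamma$ of an integral curve of $f_1$ satisfy $\tilde\gamma_j'=-\tilde\gamma_{j-1}$ for $j\geq3$. Away from the reference line, their increments in time $s$ are therefore in general of order $s$, and not $s^{j-1}$. In our proof of \ref{it:goursat}, the reference curves follow $f_2$ instead of $f_1$.
\end{remark}

\subsubsection{Restrictions on the radii and on the gaps}

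The next result shows that the countability of the set of radii and the decay of the gaps cannot be dispensed with. It holds for all smooth dynamics, controllable or not. ``Almost every sequence'' refers to independent, uniformly distributed points of $(a,b)$.

\begin{theorem}[Gaps are few and small]\label{thm:necessary}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item\label{it:countable} A smooth problem with $U$ compact and $X$ open has $G(r)>0$ for at most countably many $r\in(0,\infty)$.
\item\label{it:decay} Let $0<a<b<\infty$. Almost every sequence $(r_n)$ in $(a,b)$ has the following property. For all $d,m$ and every smooth problem with $U=[-1,1]^m$ and $X=\R^d$,
\[
\lim_{n\to\infty}n^N\min_{1\leq j\leq n}G(r_j)=0\qquad\text{for every }N.
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:necessary}. Part \ref{it:countable} is a direct consequence of relaxation in the interior of the constraint (compare \cite[Th.~4]{AKR2}), and we include it for completeness. Theorems \ref{thm:main} and \ref{thm:necessary} together give at once the following answer to question \eqref{eq:question}.

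\begin{corollary}
Let $0<a<b<\infty$.
\begin{enumerate}[label=(\roman*)]
\item A subset of $(a,b)$ equals $\{r\in(a,b):G(r)>0\}$ for some smooth problem with $U$ compact and $X$ open if and only if it is at most countable.
\item For almost every sequence $(r_n)$ in $(a,b)$, a non-increasing sequence of real numbers $\kappa_n\geq0$ equals $(G(r_n))$ for some smooth problem with $U=[-1,1]^m$ and $X=\R^d$ if and only if it is rapidly decreasing.
\end{enumerate}
\end{corollary}

\subsection{Ideas and organization of the paper}

\paragraph{Idea of the mechanism.}
We borrow two ideas from \cite{AKR}. The normal to the boundary turns along a horizontal curve contained in the boundary, and the running cost has several wells in the control, so that this curve is cheap only as a relaxed trajectory.

To treat a dense set of radii we place such a curve on every sphere. For this we use the binary bumps with which Lerario, Rizzi and Tiberio \cite{LRT} realized Kupka's counterexample to Sard's theorem \cite{Ku} in an endpoint map; see \cite{WZ} for an equiregular counterexample. A curve may follow or skip the $k$-th bump, and following it changes one coordinate by $2^{-k}$. The choices encode the binary digits of the level of the sphere.

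The bumps alone do not produce a gap. A competitor can run a short loop around a small bump in the reverse direction, subtract $2^{-k}$ at almost no cost, and so move off the boundary. The main point of our construction is to prevent this at the prescribed levels while keeping the data smooth. In a window of length $k^32^{-k}$ above each of the first $2^{o(k)}$ prescribed levels, we \emph{lock} the $k$-th digit: the constraint blocks the bump, and the missing increment is built into the constraint itself. An additional state variable records which windows are in use. Only $2^{o(k)}$ corrections are needed at scale $k$, and each is exponentially small, so their sum is smooth.

Theorem \ref{thm:necessary}\ref{it:decay} is proved by counting with metric entropy \cite{KT}, a tool familiar from quantitative Sard theory \cite{YC}.

\paragraph{Overview of the proofs and organization of the paper.}
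Section \ref{sec:setting} defines the system, the balls, and one running cost $L_n$ for each radius. Section \ref{sec:aux} shows that $L_n$ creates a gap of size one at radius $r_n$, with cheap trajectories that are common to all $n$. Section \ref{sec:proofmain} adds up these costs. Section \ref{sec:goursat} deals with the Goursat pair, and Section \ref{sec:necessary} with Theorem \ref{thm:necessary}. The three classical results that we use are stated in Appendix \ref{app}.

\section{General setting}\label{sec:setting}

Fix the data of Theorem \ref{thm:main}, and define the \emph{levels} $\lambda_n\in(0,1)$ by $r_n=a(b/a)^{\lambda_n}$. We work in coordinates adapted to the dynamics. A diffeomorphism, given in Section \ref{sec:targets}, will turn our constraints into Euclidean balls.

\subsection{A rank two structure with binary bumps}

The bumps $\beta_k$ and the function $q$ below follow \cite{LRT}, with different exponents. Take $\varrho\in C_c^\infty((0,1))$ with $\varrho\geq0$ and $\int\varrho^5=1$, and let
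\[
\beta_k(x)=\theta\,\big(k(k+1)2^{-k}\big)^{1/5}\,\varrho\big(k(k+1)x-k\big),\qquad k\geq1.
\]
Then $\beta_k$ is supported in $(\frac1{k+1},\frac1k)$, $\int\beta_k^5=\theta^52^{-k}$, and $\|\beta_k\|_{C^N}\leq C_N\theta k^{2N+2/5}2^{-k/5}$. Hence all subseries of $\sum\beta_k$ converge in each $C^N$, with uniform bounds. We fix $\theta\in(0,1)$ so small that, for all $k$,
\begin{equation}\label{eq:beta}
|\beta_k'|\leq1,\qquad \beta_k\leq\tfrac12\,2^{-k/6},\qquad \beta_k^5\leq k^22^{-k}.
\end{equation}
Write $\beta=\sum_k\beta_k$ and $\beta_{\leq k}=\beta_1+\dots+\beta_k$, and put
\[
q(x,y)=y\,(y-\beta(x)),\qquad A(x,y)=(A_1,A_2)=\Big(\frac{30}{\theta^5}\int_0^yq(x,y')^2\,dy',\ q(x,y)^2\Big).
\]
Note that $A_1(x,0)=0$ and $A_1(x,\beta(x))=\theta^{-5}\beta(x)^5$.

Let $\mathcal I$ be a set of $d-2$ pairs of integers $(i,j)$, with $i\geq0$ and $j\geq1$, that contains $(0,2)$, $(0,4)$ and $(0,5)$. We write the points of $\R^d$ as $\xi=(x,y,(v_{ij})_{(i,j)\in\mathcal I})$ and define
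\[
f_1=\partial_y,\qquad f_2=\partial_x+P,\qquad P=\sum_{(i,j)\in\mathcal I}P_{ij}(x,y)\,\partial_{v_{ij}},
\]
where $P_{02}=q$, $P_{04}=A_2$, $P_{05}=A_1$, and $P_{ij}=x^iy^j$ otherwise. Set $p=v_{02}$ and $z=(v_{05},v_{04})$.

An absolutely continuous curve is \emph{horizontal}, with control $u$, if its velocity is $u_1f_1+u_2f_2$ almost everywhere. It then satisfies
\begin{equation}\label{eq:dyn}
y'=u_1,\qquad x'=u_2,\qquad p'=q(x,y)\,x',\qquad z'=A(x,y)\,x'.
\end{equation}
The curve of a relaxed trajectory is horizontal, and its control is the mean of $\nu_t$.

\begin{lemma}\label{lem:brackets}
The pair $(f_1,f_2)$ is bracket generating. Each of the options \ref{it:span} and \ref{it:equi} of Theorem \ref{thm:main} holds for a suitable $\mathcal I$.
\end{lemma}

\begin{proof}
We have $[f_1,f_2]=\partial_yP$. If $Y$ is a combination of the $\partial_{v_{ij}}$ whose coefficients depend only on $(x,y)$, then $[f_1,Y]=\partial_yY$ and $[f_2,Y]=\partial_xY$. So the brackets of length $l\geq2$ span the same space as the fields $\partial_x^i\partial_y^jP$ with $j\geq1$ and $i+j=l-1$.

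Each $P_{i'j'}$ is a polynomial in $y$ of degree $j'$ whose leading coefficient is a nonzero multiple of $x^{i'}$. Thus $\partial_x^i\partial_y^jP_{i'j'}$ vanishes if $j>j'$, and also if $j=j'$ and $i>i'$. It is a nonzero constant if $(i,j)=(i',j')$. By triangularity, $f_1$, $f_2$ and the fields $\partial_x^i\partial_y^jP$, $(i,j)\in\mathcal I$, form a basis at every point.

For \ref{it:span}, take $\mathcal I=\{0\}\times\{1,\dots,d-2\}$. For \ref{it:equi}, choose $l_0\geq5$ with $l_0(l_0-1)/2<d-2\leq l_0(l_0+1)/2$. Let $\mathcal I$ consist of all the pairs with $i+j<l_0$ and of some pairs with $i+j=l_0$, including $(0,l_0)$. At every point, the brackets of length at most $l$ span a space of dimension $2+l(l-1)/2$ if $l\leq l_0$, and of dimension $d$ if $l>l_0$.
\end{proof}

\subsection{Definition of the constraint function}\label{sec:H}

Let $\alpha\colon\R\to[-3,2]$ be smooth and non-decreasing, with $\alpha(-1)=-3$, $\alpha=0$ on $[0,1]$, and $\alpha(2)=2$. Define the smooth map
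\[
c(x)=\begin{cases}(\alpha(x),1),&x\leq1,\\(\alpha(x),1-\alpha(x)),&x\geq0.\end{cases}
\]
We have $0<\|c\|\leq4$. The vectors $c(-1),c(0),c(2)$ span $\R^2$, and $2c(-1)+c(0)+3c(2)=0$. Hence there is $\delta\in(0,1)$ such that
\begin{equation}\label{eq:span}
\max_{x\in\{-1,0,2\}}\langle c(x),\zeta\rangle\geq128\,\delta\,\|\zeta\|,\qquad\zeta\in\R^2.
\end{equation}
Let $h\geq0$ be smooth, with $h=0$ on $[-\frac32,\frac52]$ and $h(-2)=h(3)=2$. The constraint function will be
\begin{equation}\label{eq:H}
H(\xi)=\langle c(x),z\rangle+W(x,y,p)-h(x),
\end{equation}
and we now construct $W$.

\paragraph{Scales.}
Fix an integer $K\geq5000/(\theta^5\delta)$. Choose integers $k_n\geq K$ such that
\begin{equation}\label{eq:kn}
k_n/\log n\to\infty\qquad\text{and}\qquad\sum_n\kappa_n2^{Nk_n}<\infty\quad\text{for every }N.
\end{equation}
To see that they exist, let $m_n=\min\{n,\max\{1,\log_2(1/\kappa_n)\}\}$, with $m_n=n$ if $\kappa_n=0$. Then $m_n/\log n\to\infty$, and $\kappa_n\leq2^{-m_n}$ for large $n$. The choice $k_n=K+\lceil\sqrt{m_n\log n}\,\rceil$ satisfies \eqref{eq:kn}, because $k_n/m_n\to0$.

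The first condition in \eqref{eq:kn} implies that $N_k=\#\{n:k_n\leq k\}$ is finite and at most $2^{o(k)}$.

\paragraph{Partitions and digits.}
We define finite partitions $\mathcal P_k$ of $[0,1)$ into half-open intervals of length at most $2^{-k}$. Let $\mathcal P_0=\{[0,1)\}$. To obtain $\mathcal P_k$, cut each $[e,e')\in\mathcal P_{k-1}$ at $e+2^{-k}$ if this point is smaller than $e'$, and cut also at every $\lambda_n$ with $k_n=k$. For $\lambda\in[0,1)$, let $I_k(\lambda)$ be the interval of $\mathcal P_k$ that contains $\lambda$, and let $\fl\lambda k$ be its left endpoint.

\begin{definition}
An interval $[e,e')$ of $\mathcal P_k$ is \emph{locked} at scale $k$ if $\lambda_n\leq e<\lambda_n+k^32^{-k}$ for some $n$ with $k_n\leq k$. We denote the set of these intervals by $\mathcal L_k$.
\end{definition}

By induction, the left endpoints of $\mathcal P_k$ lie in $(\{0\}\cup\{\lambda_n:k_n\leq k\})+2^{-k}\mathbb Z$. Therefore
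\begin{equation}\label{eq:count}
\#\mathcal L_k\leq k^3N_k(N_k+1)\leq2^{o(k)}.
\end{equation}
Let $\Delta_k(\lambda)=\fl\lambda k-\fl\lambda{k-1}\in[0,2^{1-k})$, so that $\lambda=\sum_k\Delta_k(\lambda)$. If $I_k(\lambda)\notin\mathcal L_k$, then $\fl\lambda k$ is not one of the new cuts $\lambda_n$, and so $\Delta_k(\lambda)\in\{0,2^{-k}\}$. We define the digits $\epsilon_k(\lambda)\in\{0,1\}$, their sum, and the corresponding profile by
\[
\epsilon_k(\lambda)=\begin{cases}0,&I_k(\lambda)\in\mathcal L_k,\\2^k\Delta_k(\lambda),&\text{otherwise,}\end{cases}
\qquad s(\lambda)=\sum_k\epsilon_k(\lambda)2^{-k},\qquad\phi_\lambda=\sum_k\epsilon_k(\lambda)\beta_k.
\]
If $e=\fl\lambda k$, then
\begin{equation}\label{eq:digits}
\epsilon_j(e)=\epsilon_j(\lambda)\quad\text{for }j\leq k,\qquad\epsilon_j(e)=0\quad\text{for }j>k.
\end{equation}

\paragraph{The role of the variable $p$.}
Let $E_k$ be the set of endpoints of the intervals in $\mathcal L_1\cup\dots\cup\mathcal L_k$, and let $E=\bigcup_kE_k$. Note that $\lambda_n\in E_{k_n}$. Put $w_k=k^{-2}(1+\#E_k)^{-1}$. This sequence decreases, and $w_k\geq2^{-o(k)}$ by \eqref{eq:count}. For $e\in E$, let $w(e)=w_k$, where $k$ is the least index with $e\in E_k$. Define
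\[
\pi(\lambda)=\sum_{e\in E,\ e\leq\lambda}w(e)\in[0,2],\qquad\lambda\in[0,1].
\]
Take a smooth non-decreasing function $\sigma$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$, and let
\[
\sigma_e(p)=\sigma\Big(1+\frac{p-\pi(e)}{w(e)}\Big),\qquad e\in E.
\]
We have $\pi(\lambda)\geq\pi(e)$ if $\lambda\geq e$, and $\pi(\lambda)\leq\pi(e)-w(e)$ if $\lambda<e$. It follows that $\sigma_e\geq\sigma_{e'}$ for $e<e'$, and that
\begin{equation}\label{eq:sigma}
\sigma_e(p)=\one_{\{\lambda\geq e\}}\qquad\text{whenever }e\in E_k\text{ and }|p-\pi(\lambda)|\leq w_k/3.
\end{equation}
We can now define
\begin{equation}\label{eq:W}
W(x,y,p)=Kq^2+\sum_{k}\sum_{[e,e')\in\mathcal L_k}\big(\sigma_e(p)-\sigma_{e'}(p)\big)\Big(\Delta_k(e)+2^{-k/10}\beta_{\leq k}(x)^2\big(y-\phi_e(x)\big)^2\Big).
\end{equation}
On any set where $y$ is bounded, the $k$-th inner sum has $C^N$ norm $O(\#\mathcal L_k\,w_k^{-N}2^{-k/10})$. This is at most $2^{-k/10+o(k)}$, so $W$ is smooth. By \eqref{eq:digits} and \eqref{eq:sigma},
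\begin{equation}\label{eq:Wlambda}
W(x,y,\pi(\lambda))=Kq^2+\lambda-s(\lambda)+\sum_{k:\,I_k(\lambda)\in\mathcal L_k}2^{-k/10}\beta_{\leq k}(x)^2\big(y-\phi_\lambda(x)\big)^2.
\end{equation}

\paragraph{The reference curves.}
For $\lambda\in\Lambda=[0,1)$, let $\Gamma_\lambda\colon[-2,3]\to\R^d$ be the horizontal curve with control $(\phi_\lambda'(t),1)$ whose initial point has $x=-2$, $p=\pi(\lambda)$, $z=(0,s(\lambda))$, and all other coordinates zero.

Along this curve, $x=t$, $y=\phi_\lambda(t)$ and $q=0$. By \eqref{eq:dyn}, $p$ and the second component of $z$ are constant. Denote by $Z_\lambda(t)$ the $z$-coordinate of $\Gamma_\lambda(t)$. It equals $(0,s(\lambda))$ for $t\leq0$, and it equals $(s(\lambda),s(\lambda))$ for $t\geq1$ because $\int\beta_k^5=\theta^52^{-k}$. The definition of $c$ and \eqref{eq:Wlambda} now give
\begin{equation}\label{eq:level}
\langle c(t),Z_\lambda(t)\rangle=s(\lambda),\qquad H(\Gamma_\lambda(t))=\lambda-h(t),\qquad t\in[-2,3].
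\end{equation}
The union $S$ of the images of the curves $\Gamma_\lambda$ is bounded, since the coefficients $P_{ij}$ depend only on $(x,y)$. Let $C_H$ be a Lipschitz constant of $H$ on a ball that contains the $1$-neighborhood of $S$, and set
\[
\varepsilon_n=\frac{w_{k_n}2^{-k_n}}{4(1+C_H)},\qquad\chi_n(\xi)=\sigma_{\lambda_n}(p).
\]

\begin{definition}
A \emph{crossing} is a horizontal curve defined on an interval $[t_0,t_1]$ such that $x(t_0)=-1$, $x(t_1)=2$, $-1\leq x(t)\leq2$ for all $t$, and $\int_{t_0}^{t_1}|x'|\,dt\leq4$.
\end{definition}

\begin{proposition}\label{prop:family}
The objects defined above have the following properties.
\begin{enumerate}[label=F\arabic*.,ref=F\arabic*]
\item\label{F1} The set $\Lambda\subseteq[0,1)$ contains $0$ and the levels $\lambda_n$. Each $\Gamma_\lambda$ has $x=t$, $|y'|\leq1$ and $H=\lambda-h(t)$. The set $S$ is bounded.
\item\label{F2} The function $\chi_n$ is smooth, takes values in $[0,1]$, and equals $1$ on $\Gamma_\lambda$ if $\lambda\geq\lambda_n$. Moreover, $0<\varepsilon_n\leq\frac14$, and for every $N$ we have $\|\chi_n\|_{C^N}\leq C_N\varepsilon_n^{-N}$ and $\sum_n\kappa_n\varepsilon_n^{-N}<\infty$.
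\item\label{F3} Suppose that a crossing stays at distance less than $\varepsilon_n$ from $S$, that $H\leq\lambda_n$ along it, and that $\chi_n$ does not vanish identically on it. Then $H=\lambda_n$ along the whole crossing, and $y=0$ whenever $x\leq0$.
\end{enumerate}
\end{proposition}

Property \ref{F1} follows from \eqref{eq:beta} and \eqref{eq:level}. Property \ref{F2} follows from \eqref{eq:sigma} and \eqref{eq:kn}, since $\varepsilon_n\leq w(\lambda_n)$ and $\varepsilon_n^{-1}=O(4^{k_n})$. Property \ref{F3} is the core of the argument, and we prove it in Section \ref{sec:rigid}.

\subsection{The balls and the initial and target sets}\label{sec:targets}

Let $c(x)^\perp$ be the rotation of $c(x)$ by a right angle. Let $\hat\xi\in\R^{d-1}$ consist of $\langle c(x)^\perp,z\rangle$ and of all the coordinates of $\xi$ other than $z$. Since $c\neq0$, formula \eqref{eq:H} shows that $\xi\mapsto(\hat\xi,H(\xi))$ is a diffeomorphism of $\R^d$.

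By \ref{F1}, $H\leq-1$ at both ends of every $\Gamma_\lambda$. We can therefore choose sets $V_\pm$ and $O_\pm$ that are bounded open boxes in the coordinates $(\hat\xi,H)$, with $\overline V_\pm\subset O_\pm$, such that for all $\lambda\in\Lambda$
\[
\Gamma_\lambda(-2)\in V_-,\quad\Gamma_\lambda(3)\in V_+,\qquad O_-\subset\{x<-\tfrac32,\ H<0\},\quad O_+\subset\{x>\tfrac52,\ H<0\}.
\]
By Theorem \ref{thm:chow}, there is $\tau>0$ such that any two points of $V_\pm$ can be joined inside $O_\pm$, in time $\tau$, with a control in $[-1,1]^2$. Any longer time also works, because the control $0$ is available. We set $T_0=2\tau+5$.

Let $\Sigma=S\cup O_-\cup O_+$, and let $\Sigma_1$ be its closed $1$-neighborhood, which is compact.

\begin{lemma}\label{lem:ball}
There is a diffeomorphism $\Phi$ of $\R^d$ such that $\|\Phi\|=a(b/a)^H$ on $\Sigma_1$.
\end{lemma}

\begin{proof}
The map $\xi\mapsto a(b/a)^{H(\xi)}(\hat\xi,1)/\|(\hat\xi,1)\|$ is a diffeomorphism from $\R^d$ onto $\R^{d-1}\times(0,\infty)$. On $\Sigma_1$, its last component is at least some $t_*>0$. Compose that component with a diffeomorphism $(0,\infty)\to\R$ that is the identity on $[t_*,\infty)$.
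\end{proof}

The objects of Theorem \ref{thm:main} will be the images under $\Phi$ of those defined here. In the present coordinates, the state constraint therefore reads $\|\Phi(\gamma(t))\|\leq r$. Observe that $\|\Phi\|<a$ on $O_\pm$.

\subsection{Lagrangian densities}\label{sec:lagrangians}

Mollifying the indicator function of $\{\dist(\cdot,\Sigma)\geq\varepsilon_n/4\}$ at scale $\varepsilon_n/8$, we obtain a smooth function $\ell_n\colon\R^d\to[0,1]$ with
\[
\ell_n=0\ \text{on }\Sigma,\qquad\ell_n=1\ \text{where }\dist(\cdot,\Sigma)\geq\varepsilon_n/2,\qquad\|\ell_n\|_{C^N}\leq C_N\varepsilon_n^{-N}.
\]
Let $C_f$ be such that $\|f(\xi,u)\|\leq C_f\|u\|$ for $\xi\in\Sigma_1$. Choose three smooth nonnegative functions of $x$:
\begin{itemize}
\item $\mu$, equal to $1$ on $[-1,2]$ and to $0$ outside $(-\frac32,\frac52)$;
\item $\psi$, supported in $(-1,2)$, with $\int\psi=1$;
\item $g_0$, equal to $1$ for $x\leq2$ and to $0$ for $x\geq\frac52$.
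\end{itemize}
Define
\begin{equation}\label{eq:Ln}
L_n(\xi,u)=\frac{C_f}{\varepsilon_n}\,\ell_n(\xi)\big(1+\|u\|^2\big)+2\mu(x)\big((u_1^2-1)^2+(u_2-1)^2\big)+\psi(x)\,\frac{1+u_2^2}2\,\big(1-\chi_n(\xi)\big).
\end{equation}
The first term keeps trajectories close to $\Sigma$. The second has its wells at the controls $(\pm1,1)$. The third is a toll, which is waived on the curves of level at least $\lambda_n$. All three terms are nonnegative and vanish for $\xi\in O_\pm$.

\section{Preliminary auxiliary results}\label{sec:aux}

\subsection{Optimization problems compared}\label{sec:compared}

Denote by $J_n$ the cost \eqref{eq:cost} with running cost $L_n$ and terminal cost $g_0$.

\begin{theorem}\label{thm:aux}
Let $\initial\in V_-$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:lower} Let $T>0$ and $U=\R^2$. Then $J_n\geq1$ for every relaxed trajectory with $\|\Phi(\gamma)\|<r_n$ on $[0,T]$, and for every ordinary trajectory with $\|\Phi(\gamma)\|\leq r_n$ on $[0,T]$.
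\item\label{it:upper} For every $\lambda\in\Lambda$ there is a relaxed trajectory on $[0,\tau+5]$, with $U=[-1,1]^2$, that ends in $V_+$, satisfies $\|\Phi(\gamma)\|\leq a(b/a)^\lambda$, and has $J_n\leq\one_{\{\lambda<\lambda_n\}}$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{it:lower} Consider a relaxed trajectory with $\|\Phi(\gamma)\|\leq r_n$ and $J_n<1$.

We first show that $\dist(\gamma,\Sigma)<\varepsilon_n$ at all times. Otherwise, there is a time interval on which this distance goes from $\varepsilon_n/2$ to $\varepsilon_n$ and stays between these two values. On that interval $\ell_n=1$ and
\[
\frac{\varepsilon_n}2\leq\int\|\gamma'\|\,dt\leq\frac{C_f}2\iint\big(1+\|u\|^2\big)\,d\nu_t\,dt,
\]
so the first term of \eqref{eq:Ln} contributes at least $1$, which is impossible. In particular, $\gamma$ stays in $\Sigma_1$, and $H(\gamma)\leq\lambda_n$ by Lemma \ref{lem:ball}.

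Since the terminal cost is less than $1$, we have $x(T)>2$. Also, $x(0)<-1$. Let $t_1$ be the first time at which $x=2$, and let $t_0$ be the last time before $t_1$ at which $x=-1$. On $[t_0,t_1]$ we have $\mu=1$. The inequality $|u_2|\leq u_2+\frac12(u_2-1)^2$ gives
\[
\int_{t_0}^{t_1}|x'|\,dt\leq3+\frac12\int_{t_0}^{t_1}\!\!\int(u_2-1)^2\,d\nu_t\,dt\leq3+\frac{J_n}4\leq4.
\]
So $\gamma|_{[t_0,t_1]}$ is a crossing. Its distance from $O_\pm$ is at least $\frac12$, and hence it stays at distance less than $\varepsilon_n$ from $S$. If $\chi_n$ vanished identically on it, the third term of \eqref{eq:Ln} would contribute at least $\int_{t_0}^{t_1}\psi(x)\,x'\,dt=1$. Thus \ref{F3} applies.

It follows that $H=\lambda_n$, that is, $\|\Phi(\gamma)\|=r_n$, on $[t_0,t_1]$. This proves the assertion on relaxed trajectories.

Suppose now that the trajectory is ordinary, and let $t_2$ be the first time after $t_0$ at which $x=0$. By \ref{F3}, $y=0$ on $[t_0,t_2]$, so $u_1=0$ almost everywhere on this interval. There the second term of \eqref{eq:Ln} equals $2(1+(u_2-1)^2)$, which is at least $u_2$. It therefore contributes at least $x(t_2)-x(t_0)=1$, a contradiction.

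\ref{it:upper} Go from $\initial$ to $\Gamma_\lambda(-2)$ inside $O_-$, in time $\tau$ and at no cost. Then follow $\Gamma_\lambda$ with the Young measure that gives mass $(1\pm y')/2$ to the control $(\pm1,1)$. By \ref{F1}, this trajectory stays in $\Sigma\cap\{H\leq\lambda\}$. The first two terms of \eqref{eq:Ln} and the terminal cost vanish on it. The third term contributes at most $\int\psi=1$, and by \ref{F2} it vanishes if $\lambda\geq\lambda_n$.
\end{proof}

\subsection{Results needed for the proof of Theorem \ref{thm:aux}}\label{sec:rigid}

It remains to establish \ref{F3}.

\subsubsection{The obstruction to turning}

\begin{lemma}\label{lem:turn}
Let $x\colon[t_0,t_1]\to\R$ and $\zeta\colon[t_0,t_1]\to\R^2$ be absolutely continuous, with $x(t_0)=-1$, $x(t_1)=2$ and $\int|x'|\,dt\leq4$. Let $F\colon[t_0,t_1]\to[0,\infty)$ satisfy
\[
\langle c(x),\zeta\rangle+F\leq0\quad\text{everywhere},\qquad\|\zeta'\|\leq\delta F|x'|\quad\text{almost everywhere}.
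\]
Then $\zeta$ and $F$ vanish identically.
\end{lemma}

\begin{proof}
Let $\zeta_*$ be a value of $\zeta$ of maximal norm. The first hypothesis gives $F\leq4\|\zeta_*\|$. The second then gives $\|\zeta(t)-\zeta_*\|\leq16\delta\|\zeta_*\|$ for all $t$. Since $\langle c(x(t)),\zeta(t)\rangle\leq0$, we obtain $\langle c(x(t)),\zeta_*\rangle\leq64\delta\|\zeta_*\|$ for all $t$. The function $x$ takes the values $-1$, $0$ and $2$, so \eqref{eq:span} forces $\zeta_*=0$. Hence also $F=0$.
\end{proof}

\subsubsection{Estimates near a locked interval}

The first lemma reduces lower bounds for $W$ to the case $p=\pi(\lambda)$.

\begin{lemma}\label{lem:mix}
Let $[e,e')\in\mathcal L_k$, and let $p$ satisfy $\sigma_e(p)=1$ and $\sigma_{e'}(p)=0$. Then, for all $x,y$,
\[
W(x,y,p)\geq\inf_{\lambda\in[e,e')}W(x,y,\pi(\lambda)).
\]
\end{lemma}

\begin{proof}
Let $l\geq k$, and let $W_l$ be the expression \eqref{eq:W} with the outer sum stopped at scale $l$. List the points of $E_l\cap[e,e']$ as $e=e_0<\dots<e_m=e'$. The numbers $\omega_i=\sigma_{e_i}(p)-\sigma_{e_{i+1}}(p)$, $0\leq i<m$, are nonnegative and add up to $1$. For every $\tilde e\in E_l$, telescoping, the monotonicity of $\sigma_{\tilde e}$ in $\tilde e$, and \eqref{eq:sigma} give
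\[
\sigma_{\tilde e}(p)=\sum_{i<m}\omega_i\one_{\{e_i\geq\tilde e\}}=\sum_{i<m}\omega_i\,\sigma_{\tilde e}(\pi(e_i)).
\]
Hence $W_l(x,y,p)=\sum_{i<m}\omega_iW_l(x,y,\pi(e_i))$, so the inequality holds for $W_l$. For fixed $(x,y)$, $W_l$ converges to $W$ uniformly in the third variable, and the lemma follows.
\end{proof}

The second lemma says that, near a prescribed level, the variable $z$ can be steered only at a rate much smaller than the room that the constraint must provide for doing so.

\begin{lemma}\label{lem:key}
Let $k=k_n$, and let $[e,e')\in\mathcal P_k$ satisfy $\lambda_n\leq e<\lambda_n+k^32^{-k}$. Suppose that $\sigma_e(p)=1$, $\sigma_{e'}(p)=0$ and $|y-\phi_e(x)|\leq2^{-k/6}$. Then $F=W(x,y,p)+s(e)-\lambda_n$ satisfies
\[
F\geq Kq(x,y)^2\qquad\text{and}\qquad\|A(x,y)-A(x,\phi_e(x))\|\leq\delta F.
\]
\end{lemma}

\begin{proof}
Both claims are lower bounds for $F$ by quantities that do not depend on $p$. By Lemma \ref{lem:mix}, we may thus assume that $p=\pi(\lambda)$ with $\lambda\in[e,e')$. Write $\eta=y-\phi_e(x)$ and $\beta=\beta(x)$.

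Let $l$ be the least integer $j>k$ such that $\fl\lambda j\geq\lambda_n+j^32^{-j}$, with $l=\infty$ if there is none. Then $I_j(\lambda)\in\mathcal L_j$ for $k\leq j<l$. Together with \eqref{eq:digits}, this shows that $\epsilon_j(\lambda)=\epsilon_j(e)$ for all $j<l$. Put
\[
D=\lambda-\lambda_n-\big(s(\lambda)-s(e)\big).
\]
If $l=\infty$, then $D=\lambda-\lambda_n\geq0$. If $l<\infty$, then
\begin{equation}\label{eq:D}
D\geq l^32^{-l}-2^{1-l}\geq\tfrac12\,l^32^{-l}.
\end{equation}
For $j<l$ we have $\phi_\lambda=\phi_e$ wherever $\beta_{\leq j}\neq0$. So \eqref{eq:Wlambda} yields
\begin{equation}\label{eq:F}
F\geq Kq^2+D+2^{-j/10}\beta_{\leq j}(x)^2\eta^2\qquad\text{for }k\leq j<l.
\end{equation}
This proves the first claim. It also gives $|A_2(x,y)-A_2(x,\phi_e(x))|=q^2\leq F/K$.

We turn to $A_1$. Since $\phi_e(x)\in\{0,\beta\}$, we have $|q|=|\eta|\,|\eta\pm\beta|$ for one of the two signs. Likewise, $|q(x,y')|\leq|\eta|(|\eta|+\beta)$ for $y'$ between $\phi_e(x)$ and $y$. Therefore
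\[
|A_1(x,y)-A_1(x,\phi_e(x))|\leq30\,\theta^{-5}Q,\qquad Q=|\eta|^3(|\eta|+\beta)^2.
\]
We claim that $Q\leq144F/K$.

If $|\eta|\geq2\beta$, then $|\eta|+\beta\leq3|\eta\pm\beta|$, and so $Q\leq9|\eta|q^2\leq9F/K$.

Otherwise $|\eta|<2\beta$, so that $Q\leq9|\eta|^3\beta^2$ and $\beta=\beta_i(x)>0$ for exactly one index $i$. There are two cases.
\begin{itemize}
\item Suppose that $i<l$, and take $j=\max(i,k)$. Then $\beta_{\leq j}(x)=\beta$. Moreover $|\eta|\leq2^{-j/6}$, by hypothesis if $j=k$ and by \eqref{eq:beta} if $j=i$. Using \eqref{eq:F} and the inequality $K2^{-K/15}\leq8$, we get
\[
Q\leq9\cdot2^{-j/6}\,2^{j/10}F\leq9\cdot2^{-K/15}F\leq72F/K.
\]
\item Suppose that $i\geq l$. By \eqref{eq:beta}, \eqref{eq:D} and \eqref{eq:F},
\[
Q\leq72\beta^5\leq72\,i^22^{-i}\leq72\,l^22^{-l}\leq144D/l\leq144F/K.
\]
\end{itemize}
This proves the claim. Altogether, $\|A(x,y)-A(x,\phi_e(x))\|\leq(1+4320\,\theta^{-5})F/K$, which is at most $\delta F$ by the choice of $K$.
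\end{proof}

\subsubsection{Proof of property \ref{F3}}

Let $\gamma\colon[t_0,t_1]\to\R^d$ be a crossing as in \ref{F3}, and let $k=k_n$. For each $t$, choose $\lambda(t)\in[0,1)$ and $\tilde x(t)\in[-2,3]$ such that
\[
\|\gamma(t)-\Gamma_{\lambda(t)}(\tilde x(t))\|<\varepsilon_n.
\]
No regularity of these choices is needed. Since $\varepsilon_n\leq w_k/3$, equation \eqref{eq:sigma} gives
\begin{equation}\label{eq:const}
\sigma_e(p(t))=\one_{\{\lambda(t)\geq e\}}\qquad\text{for all }e\in E_k.
\end{equation}
The left-hand side is continuous in $t$, so both sides are constant in $t$.

Apply this with $e=\lambda_n$. As $\chi_n$ does not vanish identically on $\gamma$, we get $\lambda(t)\geq\lambda_n$ for all $t$. Next, $|\tilde x(t)-x(t)|<\frac14$, so $h(\tilde x(t))=0$. By \eqref{eq:level},
\[
\lambda(t)\leq H(\gamma(t))+C_H\varepsilon_n<\lambda_n+2^{-k}.
\]
Let $[e,e')=I_k(\lambda(t_0))$. The point $\lambda_n$ is a left endpoint of $\mathcal P_k$, so $\lambda_n\leq e<\lambda_n+2^{-k}$. Thus $[e,e')$ is locked, and $e,e'\in E_k$. By \eqref{eq:const}, for all $t$ we have $\sigma_e(p(t))=1$, $\sigma_{e'}(p(t))=0$ and $\lambda(t)\in[e,e')$.

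By \eqref{eq:digits}, the functions $\phi_{\lambda(t)}$ and $\phi_e$ differ only by bumps of index larger than $k$. Hence \eqref{eq:beta} gives
\[
|y(t)-\phi_e(x(t))|\leq2\varepsilon_n+\tfrac12\,2^{-k/6}\leq2^{-k/6}.
\]
So Lemma \ref{lem:key} applies at every point of $\gamma$. Let $F(t)$ be the quantity defined there, and let $\zeta(t)=z(t)-Z_e(x(t))$. By \eqref{eq:dyn}, \eqref{eq:H} and \eqref{eq:level},
\[
\langle c(x),\zeta\rangle+F=H(\gamma)-\lambda_n\leq0,\qquad\|\zeta'\|=\|A(x,y)-A(x,\phi_e(x))\|\,|x'|\leq\delta F|x'|.
\]
Lemma \ref{lem:turn} shows that $\zeta=0$ and $F=0$. Therefore $H(\gamma)=\lambda_n$ and $q=0$ along $\gamma$. Where $x\leq0$ we have $q=y^2$, so $y=0$ there. This completes the proofs of Proposition \ref{prop:family} and Theorem \ref{thm:aux}.\qed

\section{Summation of the Lagrangians and proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Define
\[
L=\sum_n\kappa_nL_n,\qquad g=\sum_n\kappa_n\,g_0.
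\]
On each compact set, the $C^N$ norm of $L_n$ is $O(\varepsilon_n^{-N-1})$, so $L$ is smooth by \ref{F2}. All terms are nonnegative, so the cost of any trajectory is $\sum_n\kappa_nJ_n$.

Fix $\initial$, $T$, $U$, $X$ and $r$ as in the theorem. Theorem \ref{thm:aux}\ref{it:lower} gives
\[
\My(r)\geq\sum_{r_n>r}\kappa_n,\qquad\Mc(r)\geq\sum_{r_n\geq r}\kappa_n.
\]

For the reverse inequalities, let $\rho\in\{a,r_1,r_2,\dots\}$, and take the trajectory of Theorem \ref{thm:aux}\ref{it:upper} for the level $\lambda$ with $a(b/a)^\lambda=\rho$. Its cost is at most $\sum_{r_n>\rho}\kappa_n$, and it ends in $V_+$. Since $T-(\tau+5)\geq\tau$, we can continue it inside $O_+$, at no cost, so that it is at a point of $X\cap V_+$ at time $T$. Hence
\[
\My(r)\leq\sum_{r_n>\rho}\kappa_n\qquad\text{if }\rho\leq r.
\]
If $\rho<r$, we first approximate the trajectory on $[0,\tau+5]$ by ordinary ones with controls in $[-1,1]^2$, using Theorem \ref{thm:FW}. Sufficiently close approximations satisfy $\|\Phi(\gamma)\|<r$ and end in the open set $V_+$, so they can be continued in the same way. Hence
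\[
\Mc(r)\leq\sum_{r_n>\rho}\kappa_n\qquad\text{if }\rho<r.
\]
In each of these two bounds, take the largest allowed $\rho$ in $\{a,r_1,\dots,r_j\}$. The resulting upper bound exceeds the corresponding lower bound by at most $\sum_{n>j}\kappa_n$. Letting $j\to\infty$ proves \eqref{eq:values}.

Finally, transport all the data by $\Phi$. The properties of the vector fields in Lemma \ref{lem:brackets} are invariant under diffeomorphisms. This proves Theorem \ref{thm:main}, with options \ref{it:span} and \ref{it:equi}.\qed

\section{Gaps for the Goursat structure and proof of Theorem \ref{thm:main}\ref{it:goursat}}\label{sec:goursat}

The derivation of \eqref{eq:values} in Sections \ref{sec:targets}, \ref{sec:lagrangians}, \ref{sec:compared} and \ref{sec:proofmain} uses only three things: a bracket-generating system with $y'=u_1$ and $x'=u_2$, a smooth function $H$ of the form \eqref{eq:H}, and properties \ref{F1}--\ref{F3}. We now provide them for the pair \eqref{eq:goursat}.

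Suppose that $\kappa_n=0$ for $n>n_0$, and discard these indices. In \eqref{eq:goursat}, rename the coordinates as $y=x_1$, $x=x_2$, $p=x_3$ and $z=(x_4,x_5)$. The pair is bracket generating, and its horizontal curves satisfy
\[
y'=u_1,\qquad x'=u_2,\qquad z'=(y^2/2,\,y^3/6)\,x'.
\]
Let $\Lambda=\{0,\lambda_1,\dots,\lambda_{n_0}\}$. Choose $\varepsilon\in(0,\frac14]$ such that the intervals $[\lambda-\varepsilon,\lambda+\varepsilon]$, $\lambda\in\Lambda$, are disjoint, and let $\varepsilon_n=\varepsilon$ for all $n$. Take smooth, compactly supported functions $\omega(p)$ and $\chi_n(p)\in[0,1]$ such that
\[
\omega=\lambda\quad\text{and}\quad\chi_n=\one_{\{\lambda\geq\lambda_n\}}\qquad\text{on }[\lambda-\varepsilon,\lambda+\varepsilon],\ \lambda\in\Lambda.
\]
Define $H$ by \eqref{eq:H} with $W=y^2/\delta+\omega(p)$. Let $\Gamma_\lambda(t)$ be the point with $x=t$, $p=\lambda$ and all other coordinates zero. This is an integral curve of $f_2$, and \ref{F1} and \ref{F2} are immediate.

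Along a crossing as in \ref{F3} we have $|y|<\varepsilon$. By continuity, $p$ stays in a single interval $[\lambda-\varepsilon,\lambda+\varepsilon]$, and the assumption on $\chi_n$ gives $\lambda\geq\lambda_n$. Put $\zeta=z$ and $F=y^2/\delta+\lambda-\lambda_n\geq0$. Then
\[
\langle c(x),\zeta\rangle+F=H-\lambda_n\leq0,\qquad\|\zeta'\|\leq y^2|x'|\leq\delta F|x'|.
\]
By Lemma \ref{lem:turn}, $\zeta=0$ and $F=0$. Thus $H=\lambda_n$ and $y=0$, which proves \ref{F3}.\qed

\section{Restrictions on the gaps and proof of Theorem \ref{thm:necessary}}\label{sec:necessary}

\begin{proof}[Proof of Theorem \ref{thm:necessary}\ref{it:countable}]
Since $X$ is open, Theorem \ref{thm:FW} gives
\begin{equation}\label{eq:interlace}
\Mc(r)\leq\My(r')\qquad\text{whenever }r'<r.
\end{equation}
So the open intervals $(\My(r),\Mc(r))$ are pairwise disjoint, and at most countably many of them are nonempty.
\end{proof}

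\begin{proof}[Proof of Theorem \ref{thm:necessary}\ref{it:decay}]
Replacing $(f,L)$ by $(Tf,TL)$, we may assume that $T=1$. We may also assume that $\|\initial\|\leq b$, as otherwise $G=0$ on $(a,b)$.

Fix positive integers $d,m,N,D$, and let $k=2N(d+m)$. Let $\mathcal C$ be the class of the problems under consideration for which $f$, $L$ and $g$ have $C^k$ norm at most $D$ on $Q=[-b-1,b+1]^d\times[-1,1]^m$. The constants below depend only on $a,b,d,m,N,D$.

For $\Pi\in\mathcal C$, put $M_\Pi(r)=\min\{\My(r),2D+1\}$ for $0<r\leq b+1$. This function is non-increasing. The finite values of $\My$ on this range lie in $[-2D,2D]$, so the oscillation of $M_\Pi$ is at most $4D+1$. By \eqref{eq:interlace}, for $0<\kappa\leq1$ and $r\in(a,b)$,
\begin{equation}\label{eq:jump}
G(r)\geq\kappa\quad\Longrightarrow\quad M_\Pi(r')\geq M_\Pi(r)+\kappa\ \text{ for all }r'<r.
\end{equation}

Call $\Pi,\Pi'\in\mathcal C$ \emph{$\varepsilon$-close} if their initial points, and their functions $f,L,g$ on $Q$, differ by at most $\varepsilon$. Use the same Young measure in both problems. By Gronwall's inequality, there is $C$ such that, if one of the two curves stays in $\overline B(0,b+\frac12)$ and $\rho=C\varepsilon<\frac12$, then the other is defined on $[0,1]$, and the curves and the costs differ by at most $\rho$. Hence
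\begin{equation}\label{eq:stable}
M_{\Pi'}(r+\rho)\leq M_\Pi(r)+\rho\qquad\text{for }0<r\leq b+\tfrac12,
\end{equation}
and the same holds with $\Pi$ and $\Pi'$ exchanged.

Now let $\kappa=n^{-N}$ and $\varepsilon=c_0\kappa$, where the constant $c_0>0$ is so small that
\[
2\rho<\min\{a,\kappa/2\}\qquad\text{and}\qquad8\rho(4D+1)/\kappa\leq(b-a)/2.
\]
Suppose that $\Pi$ has $G(r)\geq\kappa$ at some $r\in(a,b)$ and is $\varepsilon$-close to $\Pi'$. By \eqref{eq:jump} and \eqref{eq:stable},
\[
M_{\Pi'}(r-2\rho)-M_{\Pi'}(r+2\rho)\geq M_\Pi(r-\rho)-M_\Pi(r)-2\rho\geq\kappa/2.
\]
Let $Y(\Pi')$ be the set of $r\in(a,b)$ for which the left-hand side is at least $\kappa/2$. That expression is nonnegative, and its integral over $(a,b)$ is at most $4\rho(4D+1)$. By Markov's inequality, $Y(\Pi')$ has measure at most $(b-a)/2$.

By Theorem \ref{thm:KT}, there are at most $\exp(C'\varepsilon^{-(d+m)/k})=\exp(C''\sqrt n)$ problems $\Pi'\in\mathcal C$ such that every problem in $\mathcal C$ is $\varepsilon$-close to one of them. (The initial point contributes only a factor $O(\varepsilon^{-d})$.) If some $\Pi\in\mathcal C$ has $G(r_j)\geq n^{-N}$ for all $j\leq n$, then $r_1,\dots,r_n$ all lie in the same set $Y(\Pi')$, for one of these $\Pi'$. The latter event has probability at most $2^{-n}\exp(C''\sqrt n)$, which is summable in $n$.

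By the Borel--Cantelli lemma, almost surely, for all large $n$, every $\Pi\in\mathcal C$ satisfies $\min_{j\leq n}G(r_j)<n^{-N}$. There are countably many choices of $(d,m,N,D)$, and for each $N$ every problem under consideration belongs to one of the classes $\mathcal C$. The result follows.
\end{proof}

\appendix
\section{Classical results used in the proofs}\label{app}

\begin{theorem}[Chow--Rashevskii {\cite[Th.~3.31]{ABB}}]\label{thm:chow}
Let $f_1,f_2$ be smooth and bracket generating on a connected open set $O\subseteq\R^d$. The infimum of $\int\|u\|\,dt$ over the horizontal curves in $O$ that join two given points is a finite continuous function on $O\times O$.
\end{theorem}

The next statement is the Filippov--Wa\.zewski theorem, applied to the extended field $(f,L)$ after cutting it off outside a neighborhood of the given curve.

\begin{theorem}[see {\cite[Th.~2.3]{FR}}]\label{thm:FW}
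Let $U$ be compact, and let $f$ and $L$ be smooth. For every relaxed trajectory on a compact time interval and every $\varepsilon>0$, there is an ordinary trajectory with the same initial point such that the two curves are uniformly $\varepsilon$-close and the two integrals of $L$ differ by at most $\varepsilon$.
\end{theorem}

\begin{theorem}[Kolmogorov--Tikhomirov \cite{KT}]\label{thm:KT}
Let $Q\subset\R^l$ be a compact box, $k\geq1$ an integer and $D>0$. There is $C$ such that, for $0<\varepsilon\leq1$, the set of functions on $Q$ with $C^k$ norm at most $D$ can be covered by at most $\exp(C\varepsilon^{-l/k})$ sets of diameter at most $\varepsilon$ in the uniform norm.
\end{theorem}

\end{document}
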